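# Faster Weighted Set Cover in the MPC Model: Deterministic with Low Memory, Sublogarithmic with Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Set Cover instance with $n$ elements, $m$ sets, total size $I$ and polynomially bounded positive integer costs, and let $N=n+m$. For all constants $\epsilon,\delta\in(0,1)$ we give two $(1+\epsilon)(1+\ln n)$-approximation algorithms in the Massively Parallel Computation (MPC) model. The first is deterministic. It takes $O((\log N/\log\log N)^{3/2})$ rounds with $O(N^\delta)$ words per machine and $O(IN^\delta)$ words in total, and a randomized variant needs only $O(I\log N+N^{1+\delta})$ words in total. The second is randomized. It takes $O(\log N/\log\log N)$ rounds with $O(N)$ words per machine and $I\operatorname{polylog}N$ words in total.

Both improve, by $\operatorname{poly}(\log\log N)$ factors, the worst-case bounds that Ji, Pai, Pemmaraju and Sobel (ICDCN 2025) proved for randomized algorithms and unit costs. They also answer two questions of those authors, on deterministic algorithms and on $o(\log N)$ rounds with linear memory.

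**Keywords:** weighted set cover, massively parallel computation, derandomization, covering programs

## 1 Introduction

This paper studies the round complexity of weighted SetCover in the MPC model. The input is a family of $m$ sets with costs, and the task is to cover a ground set of $n$ elements as cheaply as possible. Put $N=n+m$. In the MPC model, the input is spread over machines that each hold $W$ words of $O(\log N)$ bits. In every synchronous round, a machine computes locally and exchanges at most $W$ words with the others.

The sequential greedy algorithm has ratio $1+\ln n$ [9], and the leading constant cannot be improved in polynomial time unless P = NP [14]. Simulating a parallel algorithm step by step gives ratio $O(\log n)$ in $O(\log^2N)$ rounds.

For unit costs, Ji, Pai, Pemmaraju and Sobel [21] gave faster randomized algorithms. They take $O(\log^{3/2}N\log\log N)$ rounds when $W=N^\delta$ and $O(\log N\log\log N)$ rounds when $W=\Theta(N)$. Dhulipala, Dinitz, Łącki and Mitrović [12] independently obtained similar bounds. Ji et al. asked whether $o(\log N)$ rounds are possible, at least with linear memory, and whether fast deterministic algorithms exist. We answer both questions positively and lower both round bounds.

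**Theorem (Informal Main Result).** *Fix constants $\epsilon,\delta\in(0,1)$. For SetCover with polynomially bounded positive integer costs and input size $I$, a $(1+\epsilon)(1+\ln n)$-approximation can be computed*

- *deterministically in $O((\log N/\log\log N)^{3/2})$ rounds, with local memory $O(N^\delta)$ and total memory $O(IN^\delta)$, and*
- *with high probability in $O(\log N/\log\log N)$ rounds, with local memory $O(N)$ and total memory $I\operatorname{polylog}N$.*

### 1.1 Weighted SetCover in the MPC Model

The ground set is $X$, the family is $\mathcal S$, and each cost $c_S$ is an integer in $[1,N^{O(1)}]$. No set is empty, and every element lies in some set. Let $I=\sum_S|S|$, let $s$ be the largest set size, and let $t$ be the largest number of sets containing one element. The integral and fractional optima are $\mathrm{OPT}$ and $\mathrm{OPT}_f$.

*Low memory* means $W=O(N^\delta)$, and *linear memory* means $W=O(N)$. In both regimes, sorting and prefix sums take $O(1)$ rounds deterministically with linear total memory [17]. Hence so do sums over neighborhoods, global sums and maxima, and batches of lookups, even if a neighborhood does not fit on one machine.

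Asymptotic notation hides $\epsilon$, $\delta$ and the exponent in the cost bound, and $N$ is large in terms of these. By rescaling $\epsilon$, it suffices to prove ratios with $1+O(\epsilon)$ in place of $1+\epsilon$, for $\epsilon\le1/10$. "Whp" means with probability $1-N^{-C}$ for any desired constant $C$. We describe the algorithms over the reals. Their guarantees are used with slack at least $N^{-O(1)}$, so floating-point numbers of $O(\log N)$ bits suffice. Throughout,
$$r=\frac{\log N}{\log\log N},\qquad L=\lceil\log^{1/20}N\rceil,\qquad K=L^5 .$$
Note that $\log_LN=\Theta(r)$.

## 2 Technical Contributions

The algorithms of [21] simulate a parallel greedy algorithm [7, 18] with two nested loops. The outer loop halves a threshold on set sizes, and the inner loop doubles a sampling probability. Changing both factors from 2 to $L$ shortens each loop to $O(r)$ steps, but loses $L^{O(1)}$ in the approximation ratio.

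### 2.1 Coarse Steps Without Loss

Call the *width* of the remaining instance the factor by which its most cost-effective set beats the average cost-effectiveness of an optimal cover. Apart from a short initial phase in Section 5, we take coarse steps only while the width exceeds $K$. Their loss is then negligible.

When the width is at most $K$, we buy sets according to weights that are learned over the whole execution. Each such step either covers many elements or raises the weights of a noticeable part of the optimum. Since the weights are never reset, these steps contribute only a lower-order number of rounds.

### 2.2 Deterministic Sparsified Graph Exponentiation

With low memory, we perform a coarse step in $O(\sqrt r)$ rounds. We do not simulate a random process. Instead, we state the goal of the step through inequalities that survive small errors in all cut weights. This lets us replace the instance by a bounded-degree one, built from expanders, and average any solution back.

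We apply this reduction recursively. At each level the degree bound falls to its square root, so the radius of the known neighborhoods can double. A recursive call therefore needs only one exponentiation step, which removes the usual $\log\log N$ overhead.

### 2.3 Main Results

Theorem 4.6 gives a deterministic $(1+\epsilon)$-approximation in $O(r^{3/2})$ low-memory rounds for covering programs with polynomially bounded integer data. Theorem 4.8 rounds the solution to a $(1+\epsilon)(1+\ln s)$-approximate set cover. Theorem 4.9 uses randomness to reduce the total memory of both. Theorem 5.4 gives the randomized $O(r)$-round algorithm, which works even with $W=N/\log^aN$ for any constant $a\ge0$.

For randomized algorithms and unit costs, the gain over [12, 21] is a $\operatorname{poly}(\log\log N)$ factor. For deterministic algorithms, or for general costs, we know of no published low-memory bound below $O(\log^2N)$. Our bounds are in terms of $N$. Those of [12, 21] depend on $s$ and $t$ and can be better when these are small.

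## 3 Related Work

The closest papers are [21] and [12]. For unit costs, the latter achieves ratio $(1+\epsilon)\sum_{i\le s}1/i$. It takes $\log s\sqrt{\log t}\cdot\operatorname{poly}(\log\log N)$ rounds with low memory, and $O(\log s)$ rounds with $W=N\operatorname{polylog}N$. Harvey, Liaw and Liu [20] treat weighted instances with larger machines. Parallel solvers for covering programs, including the recent one of Diakonikolas and Kornowski, use $O(\log^2N)$ matrix-vector products for constant $\epsilon$ [1, 13].

For unit costs, $p$ streaming passes and $(mn^{O(1/p)}+n)\operatorname{polylog}N$ space give a logarithmic approximation [6]. Assadi and Sundaresan [3] recently proved that space about $mn^{1/p}$ is necessary. In view of [6], $O(r)$ rounds should be regarded as known for unit costs and $W=N\operatorname{polylog}N$. That method stores polylogarithmically many elements of every set in one place, which the linear-memory model of [21] does not allow.

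We build on several earlier ideas.

- Algorithm 1 is a variant of the fractional parallel greedy algorithm [22, 23]. Saving a $\log\log$ factor through polylogarithmic steps appears in [4] for vertex cover.
- The alternative between covering and learning is due to Gupta, Kehne and Levin [19], for online set cover. We use the standard analysis of multiplicative weights [2].
- Sparsified exponentiation and recursive sparsification come from Ghaffari and Uitto [16]. Interleaving exponentiation with the progress of an algorithm appears in [8].
- Our sparse graph is a weighted zig-zag product [25]. Our rounding combines pairwise independence, as in [7], with gradual sparsification, as in [11].
- Lemma 5.1 adapts the gathering step of [21] to costs and coarse steps. Algorithm 4 uses Clarkson's reweighting [10] and a sampling argument of the kind found in [5, 15].

## 4 Low-Memory MPC Algorithm

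We first solve the covering program $\min\{c^Tx:Ax\ge\mathbf 1,\ x\ge0\}$. The matrix $A$ has rows $X$, columns $\mathcal S$, and no zero row or column. Its $I$ nonzero entries are integers in $[1,N^{O(1)}]$. For element weights $y>0$, put
$$y(S)=\sum_eA_{eS}y_e,\qquad \Phi(y)=\sum_ey_e,\qquad \rho(y)=\max_S\frac{y(S)}{c_S}.$$
Summing the constraints of an optimal solution with weights $y$ gives $\Phi\le\rho\cdot\mathrm{OPT}_f$. Sections 4.1 and 4.2 show how to divide $\rho$ by $L$ quickly and cheaply.

### 4.1 Peeling

A *system* $G=(P,Q,w,\alpha,\beta)$ is a bipartite graph with sides $P$ and $Q$, nonnegative edge weights $w$, and positive node weights $\alpha$ on $P$ and $\beta$ on $Q$. We require $\sum w_{uv}\le1$ and $\sum\beta_v\le1$. Write $w(a,b)=\sum w_{uv}a_ub_v$, $\alpha(a)=\sum\alpha_ua_u$ and $\beta(b)=\sum\beta_vb_v$. Nodes and node sets stand for their indicator vectors.

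We look for a purchase $x\in\mathbb R_{\ge0}^P$ and a vector $z\in[0,1]^Q$ recording how much of each element remains. Their *shortfall* and *excess* are
$$\mathrm{sh}(x,z)=\sum_{v\in Q}\big(\beta_v(1-z_v)-w(x,v)\big)^+,\qquad \mathrm{ex}_j(z)=\sum_{u\in P}\big(w(u,z)-(j+1)\alpha_u\big)^+ .$$

**Algorithm 1: Peel$(G,p_0,\Lambda,\ell)$**

Start with $x=0$ and $z=\mathbf 1$. For $i=0,\dots,\ell$:

1. Let $p_i=p_0\Lambda^i$ and $P_i=\{u:w(u,z)>\alpha_u\}$.
2. Add $p_i$ to $x_u$ for every $u\in P_i$.
3. For every $v$, let $h_v^i=p_iw(P_i,v)/\beta_v$ and multiply $z_v$ by $(1-h_v^i)^+$.

**Lemma 4.1.** *For $\Lambda\ge2$, the output of Peel satisfies $\|x\|_\infty\le2p_\ell$, $\ \alpha(x)\le p_0+\Lambda\beta(\mathbf 1-z)$, $\ \mathrm{sh}(x,z)=0$ and $\mathrm{ex}_0(z)\le1/p_\ell$.*

*Proof.* The first bound is a geometric sum. Iteration $i$ lowers $z_v$ by $z_v\min(1,h_v^i)$ and raises $w(x,v)$ by $\beta_vh_v^i$, so the shortfall stays zero.

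Iteration 0 adds $p_0\alpha(P_0)\le p_0$ to $\alpha(x)$. Consider an iteration $i\ge1$, with $z$ taken at its start. Since $P_i\subseteq P_{i-1}$, every $v$ with $z_v>0$ has $h_v^i\le\Lambda h_v^{i-1}<\Lambda$. Therefore
$$p_i\alpha(P_i)\le p_iw(P_i,z)=\sum_v\beta_vz_vh_v^i\le\Lambda\sum_v\beta_vz_v\min(1,h_v^i).$$
The last sum is the decrease of $\beta(z)$, which proves the second bound.

At the end, only nodes of $P_\ell$ contribute to the excess, and $z_v>0$ implies $h_v^\ell<1$. Hence $\mathrm{ex}_0(z)\le w(P_\ell,z)=\sum_v\beta_vz_vh_v^\ell/p_\ell\le1/p_\ell$. ∎

Let $\gamma>0$ be a sufficiently small constant depending on $\delta$. Let $R=2^J$ be the largest power of two with $L^{R^2}\le N^\gamma$, and put $M_j=L^{R2^j}$. Then
$$R=\Theta(\sqrt r),\qquad M_{j+1}=M_j^2,\qquad N^{\gamma/4}\le M_J=M_0^R\le N^\gamma .$$
We only use *heights* $j\le J+O(1)=O(\log\log N)$, so we may assume $L\ge4(j+4)$. A pair $(x,z)$ is a *$j$-solution* if
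$$\|x\|_\infty\le M_j^2,\qquad \alpha(x)\le L\beta(\mathbf 1-z)+\frac{4^j}{M_0},\qquad \mathrm{sh}(x,z)\le\frac{4^j}{M_0},\qquad \mathrm{ex}_j(z)\le\frac1{LM_j}.$$
It is a *rough* $j$-solution if this holds with the last two bounds doubled. By Lemma 4.1, Peel$(G,1/M_0,L,2R+1)$ returns a 0-solution, because $p_\ell=LM_0$.

Given a rough $j$-solution $(x^1,z^1)$, define the *residual* $G'$ on the nodes
$$P'=\{u:w(u,z^1)>(j+2)\alpha_u\},\qquad Q'=\{v:z^1_v>0\},$$
with weights $w'_{uv}=2M_jw_{uv}z^1_v$, $\ \alpha'_u=2M_j\alpha_u$ and $\beta'_v=\beta_vz_v^1$.

**Lemma 4.2.** *The residual is a system. Let $(x^2,z^2)$ be a rough $j$-solution of it, extended by $x^2=0$ and $z^2=1$ on the other nodes. Then $x=x^1+2M_jx^2$ and $z_v=z^1_vz^2_v$ form a $(j+1)$-solution of $G$.*

*Proof.* Each $u\in P'$ contributes at least $w(u,z^1)/(j+2)$ to $\mathrm{ex}_j(z^1)$. So $G'$ has total edge weight at most $2M_j(j+2)\cdot2/(LM_j)\le1$, and it is a system.

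We have $\|x\|_\infty\le M_j^2+2M_j^3\le M_{j+1}^2$. Moreover,
$$\alpha(x)=\alpha(x^1)+\alpha'(x^2),\qquad w(x,v)\ge w(x^1,v)+w'(x^2,v),$$
$$\beta_v(1-z_v)=\beta_v(1-z^1_v)+\beta'_v(1-z^2_v).$$
Thus the additive term in the cost bound and the shortfall are each at most $2\cdot2\cdot4^j/M_0=4^{j+1}/M_0$.

Nodes outside $P'$ contribute nothing to $\mathrm{ex}_{j+1}(z)$. For $u\in P'$,
$$w(u,z)-(j+2)\alpha_u\le\frac{w'(u,z^2)-(j+1)\alpha'_u}{2M_j}.$$
Hence $\mathrm{ex}_{j+1}(z)\le1/(LM_j^2)=1/(LM_{j+1})$. ∎

### 4.2 Sparsification and Exponentiation

We use the following result [24, Theorem 3.3]. For every $q>1$ and $\lambda\in(0,1)$, there is a regular multigraph on $q$ vertices, of degree $\operatorname{poly}(1/\lambda)$, whose transition matrix is within $\lambda$ in spectral norm of the matrix with all entries $1/q$. Its neighbor function is computable in logarithmic space and polylogarithmic time. For $q=1$ we use a loop.

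Fix a height $j$ and put $\eta_j=M_j^{-3}$. A multiset $F$ of edges *represents $G$ at grain $g$* if $g|F|\le1$ and
$$\Big|w(a,b)-g\sum_{uv\in F}a_ub_v\Big|\le\eta_j/2\qquad\text{for all }a\in[0,1]^P,\ b\in[0,1]^Q. \tag{1}$$
If $G$ has at most $\eta_j/(2g)$ edges, it suffices to take $\lfloor w_{uv}/g\rfloor$ copies of each edge.

The *cloud* $F_u$ of a node $u$ consists of the members of $F$ incident to $u$, ordered by other endpoint and copy number. Place an expander with $\lambda=\eta_j/4$ on every nonempty cloud. The clouds of $P$ partition $F$, so their transition matrices form a block-diagonal $F\times F$ matrix $Z_P$. Define $Z_Q$ likewise.

The *sparse system* $\hat G$ has one copy of $F$ as each side. Its weights are
$$\hat w=gZ_PZ_Q,\qquad \hat\alpha_f=\alpha_u/|F_u|,\qquad \hat\beta_f=\beta_v/|F_v|\qquad(f=uv\in F).$$
Every node has incident edge weight exactly $g$, so $\hat G$ is a system. Its degrees are at most $D_j=M_j^{c_0}$ for an absolute constant $c_0$. Every edge of $\hat G$ joins the clouds of two adjacent nodes of $G$.

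**Lemma 4.3.** *Let $(\hat x,\hat z)$ be a $j$-solution of $\hat G$. Define $(x,z)$ by averaging over clouds, with $x_u=0$ and $z_v=1$ for empty clouds. Then $(x,z)$ is a rough $j$-solution of $G$.*

*Proof.* The first two conditions carry over, since $\|x\|_\infty\le\|\hat x\|_\infty$, $\ \alpha(x)=\hat\alpha(\hat x)$ and $\beta(\mathbf 1-z)=\hat\beta(\mathbf 1-\hat z)$.

Let $\Pi_P$ and $\Pi_Q$ be the matrices that average over clouds. Then $\|Z_PZ_Q-\Pi_P\Pi_Q\|\le\eta_j/2$. Let $\hat a,\hat b,a,b$ have entries in $[0,1]$, where $a,b$ equal the averages of $\hat a,\hat b$ on all nonempty clouds. Then $\hat a^T\Pi_P\Pi_Q\hat b=\sum_{uv\in F}a_ub_v$. By (1) and $g\|\hat a\|_2\|\hat b\|_2\le g|F|\le1$,
$$|\hat w(\hat a,\hat b)-w(a,b)|\le\eta_j. \tag{2}$$

Now write
$$\mathrm{ex}_j(z)=\max_{a\in[0,1]^P}\big[w(a,z)-(j+1)\alpha(a)\big],\qquad \mathrm{sh}(x,z)=\max_{b\in[0,1]^Q}\Big[\sum_v\beta_vb_v(1-z_v)-w(x,b)\Big].$$
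Lift the maximizers to vectors $\hat a,\hat b$ that are constant on clouds. Then $\hat\alpha(\hat a)\le\alpha(a)$, and the sum $\sum_v\beta_vb_v(1-z_v)$ equals its counterpart in $\hat G$. Apply (2) to $(\hat a,\hat z)$ and to $(\hat x/M_j^2,\hat b)$. Passing from $\hat G$ to $G$ raises the excess by at most $\eta_j\le1/(LM_j)$, and the shortfall by at most $M_j^2\eta_j\le1/M_0$. ∎

Define the grains by $g_J=\eta_J/(2I)$ and $g_j=g_{j+1}\eta_j/(2D_{j+1})$ for $j<J$.

**Algorithm 2: Solve$(G,j)$**

1. If $j\le J$, take $\lfloor w_{uv}/g_j\rfloor$ copies of each edge and replace $G$ by the sparse system.
2. If $j=0$, run Peel$(G,1/M_0,L,2R+1)$.
3. If $j>0$, run Solve$(G,j-1)$, form the residual $G'$, and run Solve$(G',j-1)$. Combine the results by Lemma 4.2.
4. If $j\le J$, average the result over the clouds of Line 1. Return the result.

**Lemma 4.4.** *Let $G$ have at most $N$ nodes and $I$ edges, and let $J\le H\le J+O(1)$. Then Solve$(G,H)$ returns a rough $H$-solution. It runs deterministically in $O(\sqrt r)$ low-memory rounds with total memory $O(I)+M_J^{O(1)}/g_J\le O(IN^{\delta/2})$.*

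*Proof.* A call at height $J$ receives at most $I$ edges. A call at height $j<J$ receives a reweighted subgraph of its parent's sparse system, which has at most $D_{j+1}/g_{j+1}$ edges. In both cases the copies represent the input at grain $g_j$. Correctness follows by induction from Lemmas 4.1–4.3.

There are $O(2^H)=O(R)$ calls, so it suffices to implement each in $O(1)$ rounds, excluding its recursive calls. This is immediate above height $J$. For $j\le J$ we maintain the following invariant.

> After Line 1, every node of the sparse system has a host machine that stores its ball of radius $8R/2^j$.

Such a ball has size $D_j^{O(R/2^j)}=M_0^{O(R)}=M_J^{O(1)}$. Here and below, the exponents of $M_J$ are absolute constants.

At height $J$, we create the copies and number them within their clouds by sorting and prefix sums. The expanders' neighbor functions and a constant number of lookups then give the edges and the balls of radius 8.

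At height $j<J$, the parent call has balls of radius $4R/2^j$, which it keeps while its children run. Each node of the input has incident weight at most $2M_jg_{j+1}$, so each new cloud has at most $2M_jg_{j+1}/g_j=M_J^{O(1)}$ members. The host of a node $u$ looks up the current node weights and weighted adjacency lists of all nodes in its ball. These determine the clouds of those nodes and the edges between the clouds.

New edges only join clouds of adjacent nodes. The host can therefore compute the ball of radius $4R/2^j$ around each member of $F_u$, and it passes these balls to new hosts. Each new host then fetches the balls of all nodes in its own ball. This doubles the radius and establishes the invariant.

At height 0, Peel has $2R+2$ iterations. Its output at a node depends only on the ball of radius $4R+4\le8R$, so Line 2 is local. Residuals, combinations and averages take $O(1)$ rounds.

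Each hosted node needs $M_J^{O(1)}\le N^{O(\gamma)}$ words of storage and communication. Since $\prod_{j\le J}M_j\le M_J^2$, the sparse systems on the recursion stack have $M_J^{O(1)}/g_J$ nodes in total. Choosing $\gamma$ small enough gives both memory bounds. ∎

The next lemma turns these additive guarantees into a bound for every set.

**Lemma 4.5.** *Given $y>0$, we can deterministically compute $\xi\ge0$ with $c^T\xi\le L^4\Phi(y)/\rho(y)$ such that $y'_e=y_e\exp(-(A\xi)_e)$ satisfies $\rho(y')\le\rho(y)/L$. This takes $O(\sqrt r)$ low-memory rounds and $O(IN^{\delta/2})$ total memory.*

*Proof.* Write $\Phi=\Phi(y)$ and $\rho=\rho(y)$. Put $\theta=\rho/(L^2\Phi)$ and $\kappa=1/\sum_{e,S}A_{eS}$. Define a system on $(\mathcal S,X)$ by
$$\beta_e=y_e/\Phi,\qquad w_{Se}=\kappa A_{eS}\beta_e,\qquad\alpha_S=\kappa\theta c_S .$$
Since $\Phi\le\rho\cdot\mathrm{OPT}_f$, we have $\alpha_{\min}=\min_S\alpha_S\ge N^{-O(1)}$. The least $H\ge J$ with $M_H\ge1/\alpha_{\min}$ is therefore $J+O(1)$. Compute a rough $H$-solution $(x,z)$. It satisfies $\alpha(x)\le L+1$. Its excess is at most $\alpha_{\min}$, so $w(S,z)\le(H+2)\alpha_S$ for every $S$.

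Let $Y$ consist of the elements with $z_e<1/2$ and $w(x,e)<\beta_e/4$. Then
$$\beta(Y)\le4\,\mathrm{sh}(x,z)\le8\cdot4^H/M_0\le M_0^{-1/2}.$$
Run Peel directly on the system restricted to $(\mathcal S,Y)$, with $p_0=1$ and $\Lambda=\sqrt{M_0}$, until $p_\ell\ge1/\alpha_{\min}$. This takes $O(\log N/\log M_0)=O(\sqrt r)$ rounds. By Lemma 4.1, the output $(x',z')$ has no shortfall, $\alpha(x')\le2$, and $w(S,z')\le2\alpha_S$ for all $S$.

Let $\bar x=x+x'$, and let $\bar z$ equal $z'$ on $Y$ and $z$ elsewhere. Output $\xi=4\kappa\ln(2L)\,\bar x$. Its cost is at most $4\ln(2L)(L+3)/\theta\le L^4\Phi/\rho$.

Fix a set $S$. An element with $\bar z_e<1/2$ has $w(\bar x,e)\ge\beta_e/4$, and hence $(A\xi)_e\ge\ln(2L)$. These elements contribute at most $\rho c_S/(2L)$ to $y'(S)$. The other elements contribute at most
$$2\Phi\,w(S,\bar z)/\kappa\le2(H+4)\rho c_S/L^2\le\rho c_S/(2L).\qquad∎$$

### 4.3 Computing a Fractional Cover

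Let $k$ be a guess for $\mathrm{OPT}_f$. Put $\Gamma=\epsilon^{-1}\ln N$, $\ T=\lceil\epsilon^{-2}K\ln N\rceil$ and $\sigma=(1+6\epsilon)\Gamma k/T$. In Algorithm 3, $y$ always denotes the vector $y_e=\exp(-(Ax)_e)$ for the current $x$.

**Algorithm 3: Fractional cover for the guess $k$**

Start with $x=0$ and the uniform distribution $q$ on $\mathcal S$. Repeat $T$ times:

1. Add $\sigma q_S/c_S$ to every $x_S$.
2. While $\Phi(y)>\exp(-\Gamma)$ and $\rho(y)>K\Phi(y)/k$, add the vector $\xi$ of Lemma 4.5 to $x$.
3. If $\Phi(y)\le\exp(-\Gamma)$, return the *cover* $x/\Gamma$.
4. Put $\lambda_S=k\,y(S)/(c_S\Phi(y))$. Multiply each $q_S$ by $(1+\epsilon)^{\lambda_S/K}$ and renormalize.

If no cover was returned, return the *packing* $\bar y$, defined as the average of $ky/\Phi(y)$ over the $T$ executions of Line 4.

**Theorem 4.6.** *For a covering program with polynomially bounded integer data as above, feasible primal and dual solutions within a factor $1+\epsilon$ of $\mathrm{OPT}_f$ can be computed deterministically in $O(r^{3/2})$ low-memory rounds, with total memory $O(IN^\delta)$.*

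*Proof.* The value $\mathrm{OPT}_f$ lies in a known range $[N^{-O(1)},N^{O(1)}]$. Run Algorithm 3 in parallel for $O(\log N)$ consecutive powers $k$ of $1+\epsilon$, extending a factor 2 beyond both ends of this range. Fix one run.

*Rounds.* The value $\rho$ starts at most $N^{O(1)}$ and never increases. Each call in Line 2 divides it by at least $L$, and a call requires $\rho>K\exp(-\Gamma)/k\ge N^{-O(1)}$. So there are $O(r)$ calls in total. As $T=O(\log^{5/4}N)$, the run takes $O(T+r\sqrt r)=O(r^{3/2})$ rounds.

*If a cover is returned,* then $(Ax)_e\ge\Gamma$ for all $e$, so it is feasible. Each call in Line 2 costs at most $L^4k/K=k/L$, and together the calls cost at most $\epsilon\Gamma k$. Line 1 costs at most $T\sigma$ in total. The cover therefore costs at most $(1+7\epsilon)k$.

*If a packing is returned,* its value is $k$, and we show that it is feasible. Let $y^\tau,\Phi_\tau,\lambda^\tau$ be the values in Line 4 of iteration $\tau$, with $y^0=\mathbf 1$ and $\Phi_0=n$. Let $q^\tau$ be the distribution used in Line 1 of that iteration, and let $d$ be the vector added there. Then $y^{\tau-1}_e\ge y^\tau_e\exp((Ad)_e)$, and Jensen's inequality gives
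$$\ln\frac{\Phi_{\tau-1}}{\Phi_\tau}\ge\sum_e\frac{y^\tau_e}{\Phi_\tau}(Ad)_e=\frac\sigma k\langle q^\tau,\lambda^\tau\rangle .$$
The left sides sum to at most $\ln n+\Gamma\le(1+\epsilon)\Gamma$. Hence
$$\frac1T\sum_\tau\langle q^\tau,\lambda^\tau\rangle\le\frac{1+\epsilon}{1+6\epsilon}\le1-3\epsilon .$$

Line 2 ensures $0\le\lambda^\tau_S\le K$, and $(1+\epsilon)^u\le1+\epsilon u$ for $u\in[0,1]$. Comparing one unnormalized weight with the sum of all of them gives, for every $S$,
$$(1+\epsilon)^{\sum_\tau\lambda^\tau_S/K}\le m\exp\Big(\frac\epsilon K\sum_\tau\langle q^\tau,\lambda^\tau\rangle\Big).$$
Using $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we conclude that
$$\frac{\bar y(S)}{c_S}=\frac1T\sum_\tau\lambda_S^\tau\le(1+\epsilon)\Big(\frac{K\ln m}{\epsilon T}+1-3\epsilon\Big)\le(1+\epsilon)(1-2\epsilon)<1 .$$

By weak duality, every guess $k>\mathrm{OPT}_f$ returns a cover. Every guess $k<\mathrm{OPT}_f/(1+7\epsilon)$ returns a packing. The best cover and the best packing are thus within $1+O(\epsilon)$ of $\mathrm{OPT}_f$. ∎

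### 4.4 Deterministic Rounding

We now return to SetCover, where $A$ is the incidence matrix.

**Lemma 4.7.** *A fractional set cover $x$ can be rounded deterministically to a cover of cost at most $(1+O(\epsilon))(1+\ln s)\,c^Tx$. This takes $O(\log N)$ low-memory rounds and $O(IN^\delta)$ total memory.*

*Proof.* We may assume $x\le\mathbf 1$. Choose a power of two $D=\Theta(N^{\delta/7})$ and a constant $d$ with $D^d\ge\epsilon^{-2}\sum_Sc_S$. Round $\epsilon x$ up to a vector $p$ of multiples of $D^{-d}$. Since $c^Tx\ge1$, we have $c^Tp\le(\epsilon+\epsilon^2)c^Tx$. Put $\nu=1-\epsilon+2\epsilon^2$.

We claim that for any weights $\omega_e\ge0$ we can find, in $O(1)$ rounds, a family $\mathcal C$ with
$$c(\mathcal C)+\sum_{e\notin\bigcup\mathcal C}\omega_e\le c^Tp+\nu\sum_e\omega_e. \tag{3}$$
Let $\theta_e=\epsilon/\sum_{S\ni e}p_S\le1$, and define
$$\Psi(v,\mu)=c^Tv+\sum_e\omega_e\Big[1-(2\theta_e-\theta_e^2)\sum_{S\ni e}v_S+\mu\theta_e^2\sum_{S\ne S'}v_Sv_{S'}\Big],$$
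where the last sum is over ordered pairs of distinct sets containing $e$. The value $\Psi(p,2)$ is at most the right side of (3). For a 0/1 vector $v$ and $\mu=1$, the bracket equals $(1-\theta_e\sum_{S\ni e}v_S)^2$. So $\Psi(v,1)$ is at least the left side of (3) for the family that $v$ selects.

Starting from $v=p$, we remove one base-$D$ digit at a time. Assign to the sets distinct polynomials $f_S$ of degree less than $d$ over the field with $D^2$ elements. For a uniform seed $(a,b,u)$ of three field elements, use the value $af_S(u)+b$ to round $v_S$ without bias to a neighboring number $v'_S$ with one digit fewer. This is possible because the required probabilities are multiples of $1/D$. Note that $v'_S\le Dv_S$ always holds.

For $S\ne S'$, the two roundings are independent given $u$ unless $f_S(u)=f_{S'}(u)$, which has probability at most $d/D^2$. Each rounding is unbiased for every fixed $u$. Hence $\mathbb E[v'_Sv'_{S'}]\le(1+d/D)v_Sv_{S'}$, and some seed satisfies
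$$\Psi\big(v',\mu/(1+d/D)\big)\le\Psi(v,\mu).$$
We find it by evaluating all $D^6$ seeds in parallel. This takes $O(1)$ rounds, since a pair sum equals $(\sum v_S)^2-\sum v_S^2$. Starting with $\mu=(1+d/D)^d\le2$ and taking $d$ steps proves (3).

Let $\pi_e$ be the cost of a cheapest set containing $e$. Then $\sum_e\pi_e\le\sum_e\sum_{S\ni e}c_Sx_S\le s\,c^Tx$. Apply (3) in $\ell=\lceil\ln s/(1-\nu)\rceil$ stages. In stage $i$, use $\omega_e=\nu^{\ell-i}\pi_e$ for uncovered elements and $\omega_e=0$ for the others. Finally, buy a cheapest set for each element still uncovered. The inequalities telescope, and the total cost is at most
$$\ell\,c^Tp+\nu^\ell s\,c^Tx\le(1+O(\epsilon))(1+\ln s)\,c^Tx.\qquad∎$$

**Theorem 4.8.** *For polynomially bounded positive integer costs, a set cover of cost at most $(1+\epsilon)(1+\ln s)\mathrm{OPT}_f$ can be computed deterministically in $O((\log N/\log\log N)^{3/2})$ rounds, with local memory $O(N^\delta)$ and total memory $O(IN^\delta)$.*

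*Proof.* Apply Lemma 4.7 to the output of Theorem 4.6. ∎

### 4.5 Smaller Total Memory

**Theorem 4.9.** *With randomization, the approximation and round bounds of Theorems 4.6 and 4.8 hold whp with local memory $O(N^\delta)$ and total memory $O(I\log N+N^{1+\delta})$.*

*Proof.* Change Algorithm 2 at height $J$, keeping the recurrence for the lower grains. Write $\eta=\eta_J$ and take $g_J=\eta^2/(100N)$. Choose the multiplicity of each edge by rounding $(1-\eta/4)w_{uv}/g_J$ to a neighboring integer, independently and without bias.

For fixed 0/1 vectors $a,b$, a Chernoff bound shows that $g_J\sum_{uv\in F}a_ub_v$ is within $\eta/4$ of its mean, except with probability $2\exp(-\eta^2/(48g_J))\le2\exp(-2N)$. Take a union bound over the at most $2^N$ pairs. This gives $g_J|F|\le1$ and, by bilinearity, condition (1). By the proof of Lemma 4.4, each guess now uses $O(I)+NM_J^{O(1)}\le O(I+N^{1+\delta/2})$ words.

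To round $x$, buy each set with probability $\min(1,x_S\ln s)$, and then buy a cheapest set for each uncovered element. The expected cost is at most $c^Tx\ln s+\sum_e\pi_e/s\le(1+\ln s)c^Tx$. By Markov's inequality, the best of $O(\log N)$ trials is whp at most $1+\epsilon$ times this bound. ∎

## 5 Sublogarithmic Rounds in Linear-Memory MPC

Fix a constant $a\ge0$ and let $W=N/\log^aN$. In this section sets are bought integrally. We write $U$ for the set of uncovered elements and $\rho=\max_S|S\cap U|/c_S$. We first show that a coarse step now takes constantly many rounds.

**Lemma 5.1.** *For $U\ne\emptyset$, there is a randomized procedure Shrink that always divides $\rho$ by at least $L$ and has expected cost $O(L^2|U|/\rho)$. It takes $O(1)$ rounds, and whp it fits in local memory $W$ and total memory $I\operatorname{polylog}N$.*

*Proof.* Let $\theta=\rho/L$ and $\ell=\lceil\log_LN\rceil$, and put $\pi_i=L^{i-\ell}$ for $0\le i\le\ell$. Let $i_0$ be the last index with $\pi_{i_0}\le\log^{-a-5}N$, so that $\ell-i_0=O(1)$. Class $j$ consists of the sets with $2^j\le c_S<2^{j+1}$. Put $\sigma_j=\min(1,C\ln N/(\theta2^j))$ for a large constant $C$.

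The procedure has two kinds of steps. In each step, every *candidate* is bought independently with probability $\pi_i$.

- **Head steps $(j,i)$.** Process the classes in increasing order, and within class $j$ let $i=0,\dots,i_0$. Draw a fresh sample $X_{j,i}$ of the initial $U$ at rate $\sigma_j$. A set $S$ of class $j$ passes the test if it contains at least $\sigma_j\theta c_S/2$ currently uncovered elements of $X_{j,i}$. It is a candidate if it has passed all its tests so far.
- **Tail steps $i=i_0+1,\dots,\ell$.** These follow all head steps. The candidates are all sets with more than $\theta c_S$ uncovered elements.

Since $\pi_\ell=1$, we end with $\rho\le\theta$.

*Cost.* Each sample is independent of all earlier steps. By Chernoff bounds, whp every tested set with more than $\theta c_S$ uncovered elements passes, and every tested set with fewer than $\theta c_S/4$ fails. For the analysis, stop the process at the first test that violates this. For large $C$, stopping changes the expected cost by at most $1\le|U|/\theta$.

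For an element $e$ and a step $\tau$, let $h_\tau(e)$ be the buying probability times the number of candidates containing $e$. Set it to zero if $e$ is already covered or the process has stopped. The expected cost is at most $(4/\theta)\sum_e\sum_\tau\mathbb E\,h_\tau(e)$.

Fix $e$. Given $h_\tau=h$, the element survives the step with probability at most $\exp(-h)$. Also $h\exp(-h)\le1-\exp(-h)$. Therefore
$$\sum_\tau\mathbb E\big[h_\tau\cdot\mathbf 1[e\text{ survives }\tau]\big]\le\sum_\tau\Pr[e\text{ is first covered in }\tau]\le1. \tag{4}$$
The predecessor of step $(j,i)$ is $(j,i-1)$. The predecessors of the first tail step are all the steps $(j,i_0)$, and a later tail step has the previous one as its predecessor. Each step is a predecessor at most once.

Outside the steps $(j,0)$, every candidate was also a candidate in a predecessor, where the probability was $L$ times smaller. So $h_\tau$ is at most $L$ times the sum of $h_{\tau'}\cdot\mathbf 1[e\text{ survives }\tau']$ over its predecessors $\tau'$. The steps $(j,0)$ contribute at most $\pi_0m\le1$. By (4), $\sum_\tau\mathbb E\,h_\tau\le L+1$, and the expected cost is $O(L|U|/\theta)$.

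*Implementation.* Draw all samples and all coins of the head steps in advance. Whp, only $O(N/\log^{a+5}N)$ sets have a successful coin, and only these can be bought in a head step. Each of them, say of class $j$, sends a leader its cost, its coins, and its intersections with all $X_{j',i}$ for $j'\ge j$.

One such intersection has expected size at most $\sigma_{j'}\rho c_S\le2CL\ln N$, and there are $O(\log^2N)$ samples. Whp, the leader therefore receives $O(NL/\log^{a+2}N)=o(W)$ words. All sets bought before step $(j,i)$ have class at most $j$, so the leader knows which elements of $X_{j,i}$ they cover. It can thus execute all head steps locally. The $O(1)$ tail steps are executed directly. ∎

Let $k$ be a guess with $\mathrm{OPT}\le k\le(1+\epsilon)\mathrm{OPT}$, so that $\rho\ge|U|/k$ at all times. Put $B=2^{\sqrt{\log N}}$. A set is *efficient* if $|S\cap U|>(1-\epsilon)c_S|U|/k$ for the current $U$.

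**Algorithm 4: Set cover for the guess $k$**

Start with $U=X$ and $p_S=1/(mc_S)$. Repeat the following until $U=\emptyset$. If $\rho>K|U|/k$ or $|U|>N/B^3$, call Shrink. Otherwise perform a *sampling iteration*:

1. Buy each set independently with probability $p_S\log^2N/B^2$.
2. Form a family $\mathcal T$ by including each set independently with probability $p_S$.
3. While $\mathcal T$ contains an efficient set, buy the efficient set of smallest index in $\mathcal T$.
4. Call the sets that are now efficient *violators*. For each violator, replace $p_S$ by $\min(1,Bp_S)$.

**Lemma 5.2.** *Algorithm 4 always ends after $O(r)$ calls to Shrink and $O(r)$ sampling iterations. A sampling iteration takes $O(1)$ rounds and whp fits in local memory $W$.*

*Proof.* While $U\ne\emptyset$, we have $N^{-O(1)}\le\rho\le n$. This bounds the number of calls to Shrink.

At most $1+\log_Ln$ sampling iterations divide $|U|$ by $L$ or more. At the end of any other sampling iteration, $U\ne\emptyset$ and $\rho\le KL|U|/k$. Fix an optimal cover. Its non-violators cover at most $(1-\epsilon)|U|$ elements of $U$. Its violators therefore cover at least $\epsilon|U|$ elements and have total cost at least $\epsilon k/(KL)$.

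A set with $p_S=1$ belongs to $\mathcal T$ and cannot be a violator. So each set is a violator $O(\log_BN)=O(\sqrt{\log N})$ times. The optimal cover costs at most $k$, so the number of these other iterations is $O(KL\sqrt{\log N})=O(\log^{0.8}N)=o(r)$.

Line 1 whp covers every element with $\sum_{S\ni e}p_S>B^2$. Each remaining element whp lies in at most $2B^2$ sets of $\mathcal T$. Thus $\mathcal T$ and $U$ have at most $2B^2|U|\le2N/B=o(W)$ incidences. One machine collects them, with $|U|$ and the costs of the sets involved, and executes Line 3. The other lines take $O(1)$ rounds. ∎

**Lemma 5.3.** *The sets bought in Line 3 always cost at most $k(1+\ln n)/(1-\epsilon)$ in total. All other purchases have expected total cost $o(k(1+\ln n))$.*

*Proof.* A purchase in Line 3 that reduces $|U|$ from $u$ to $u'$ costs at most
$$\frac k{1-\epsilon}\cdot\frac{u-u'}u\le\frac k{1-\epsilon}\sum_{i=u'+1}^u\frac1i .$$
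Summing proves the first claim.

*Line 1.* Condition on the history before an execution of Line 2. Let $E_S$ be the event that Line 3 would buy $S$ if run on $\mathcal T\cup\{S\}$. If $E_S$ fails, that run makes the same choices as the run on $\mathcal T$, and $S$ is not efficient at its end. So every violator satisfies $E_S$.

The event $E_S$ is independent of whether $S\in\mathcal T$, so Line 3 buys $S$ with probability $p_S\Pr[E_S]$. Consequently,
$$\mathbb E\sum_{S\text{ violator}}c_Sp_S\le\sum_Sc_Sp_S\Pr[E_S]=\mathbb E[\text{cost of this execution of Line 3}].$$
Initially $c^Tp=1$, and Line 4 raises it by at most $B\sum_{S\text{ violator}}c_Sp_S$. By the first claim, its final value has expectation $O(Bk\log N)$. The $O(r)$ executions of Line 1 therefore have expected cost $O(k\log^4N/B)=o(k)$.

*Shrink.* Each call divides $\rho$ by at least $L$. We split the calls into three groups and apply Lemma 5.1.

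- For calls with $\rho>Kn/k$, the cost bounds form a geometric series with sum $O(L^2k/K)$.
- There are at most $1+\log_Ln$ calls with $K|U|/k<\rho\le Kn/k$. Each has expected cost $O(L^2k/K)$.
- The remaining calls have $|U|>N/B^3$ and $|U|/k\le\rho\le K|U|/k$. Then $\rho$ lies in $[N/(B^3k),KN/k]$, so there are $O(\sqrt{\log N})$ such calls. Each has expected cost $O(L^2k)$, for a total of $O(k\log^{0.6}N)$. These calls occur only if $n>N/B^3$, in which case $\ln n=\Omega(\log N)$.

Each group contributes $o(k(1+\ln n))$. ∎

**Theorem 5.4.** *Fix constants $\epsilon>0$ and $a\ge0$. For polynomially bounded positive integer costs, a $(1+\epsilon)(1+\ln n)$-approximate set cover can be computed whp in $O(\log N/\log\log N)$ rounds, with local memory $O(N/\log^aN)$ and total memory $I\operatorname{polylog}N$.*

*Proof.* Try all $O(\log N)$ powers $k$ of $1+\epsilon$ between 1 and $(1+\epsilon)\sum_Sc_S$. For each, make $O(\log N)$ independent runs of Algorithm 4, all in parallel on separate machines. Abandon a run if it would exceed its memory or the round bound of Lemma 5.2. Return the cheapest cover found.

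Consider a run with a correct guess. By Lemmas 5.1–5.3 and Markov's inequality, with probability at least $1/2$ it finishes and its purchases outside Line 3 cost at most $\epsilon k(1+\ln n)$. Its cover then costs $(1+O(\epsilon))(1+\ln n)\mathrm{OPT}$. Whp, at least one run succeeds in this way. ∎

## 6 Conclusion and Future Work

For polynomially bounded costs and constant $\epsilon$, SetCover has a $(1+\epsilon)(1+\ln n)$-approximation in $O(r^{3/2})$ deterministic rounds with low memory and in $O(r)$ randomized rounds with linear memory, where $r=\log N/\log\log N$. Both algorithms use coarse greedy steps to bound the width and learned weights to obtain the approximation ratio.

We have not lowered the exponents $3/2$ and $1$ of $\log N$, and it remains open whether that is possible. The lower bound of [3] suggests that a much faster linear-memory algorithm would need operations with no small-space streaming counterpart. It is also open whether the deterministic algorithm can work with $I\operatorname{polylog}N$ total memory, and whether Theorem 5.4 can be derandomized within its memory bounds.
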